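\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Shared Knots of Isotonic M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotonic M-estimator is a step function. We determine how many of its knots stay in place when the loss is changed or part of the sample is replaced by outliers. If the trend is smooth and strictly increasing and the two scores have correlation $r\in(0,1)$, the number of shared knots is asymptotically Poisson, with mean equivalent to a constant times $n^{\gamma}$, where $\gamma=1-2\pi/(3\arccos(-r))$. Hence there is a phase transition at $r=1/2$. Under normal errors the L$_1$ and L$_2$ estimators share a number of knots of order approximately $n^{0.16}$, the two tercile curves share a Poisson number with bounded mean, and the two quartile curves share none. We also obtain a breakdown point for the knots, and show that for $r<1/2$ nearly coincident knots identify the discontinuities of the trend.
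\end{abstract}

\section{Introduction}

Suppose that we observe
\[
x_j=\mu(t_j)+u_j,\qquad t_j=j/n,\quad 1\le j\le n,
\]
with i.i.d.\ errors and a non-decreasing trend $\mu$. Given a convex loss $\rho$ with derivative $\psi$, the isotonic M-estimator minimizes $\sum_j\rho(x_j-\nu(t_j))$ over non-decreasing functions $\nu$. \'Alvarez and Yohai (2011) studied its value at a fixed point. They showed that the loss affects the limit law only through a scale factor, and they analyzed the influence function and the breakdown point.

The estimator also divides the sample into groups on which it is constant. The boundaries of these groups, the \emph{knots}, are the most visible feature of the fit, and it is tempting to trust a knot more when a robust estimator confirms it. In their analysis of global temperatures, \'Alvarez and Yohai report that the Huber and L$_2$ fits agree completely. How much agreement should one expect when the trend is smooth, so that every knot is produced by noise?

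The knots of a single estimator are well understood. For a constant trend, the results of Sparre Andersen (1954) give about $\log n$ knots for the L$_2$ estimator. For a smooth increasing trend, Meyer and Woodroofe (2000) found that their expected number has order $n^{1/3}$. Groeneboom (2011) computed the constant and proved a central limit theorem for the vertices of the concave majorant of Brownian motion with parabolic drift. We know of no result on the number of knots common to two estimators. The usual Brownian approximation does not provide one, since it cannot distinguish equal knots from knots which are $o(n^{2/3})$ observations apart.

We show that the number of shared knots is asymptotically Poisson, with mean equivalent to a positive multiple of $n^\gamma$, where
\begin{equation}
\gamma=1-\frac{2p}{3},\qquad p=\frac{\pi}{\arccos(-r)},\label{gamma}
\end{equation}
and $r$ is the correlation of the two scores. Thus the loss, which changes only a constant in the pointwise theory, here changes the exponent. Since $\gamma<1/3$ for every $r<1$, the proportion of shared knots tends to zero even for very similar losses. Their number tends to infinity exactly when $r>1/2$.

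The reason is that a shared knot forces two planar random walks, one on each side of it, to stay in a quadrant for about $n^{2/3}$ steps. For centered i.i.d.\ increments, Denisov and Wachtel (2015) proved that the probability of staying for $N$ steps is equivalent to a multiple of $N^{-p/2}$. Their theorem does not apply directly, because our increments have a drift which varies with time and with $n$, and because we must integrate over the fitted levels. We use their construction of the discrete harmonic function as a limit of expectations. We combine it with superharmonic comparison functions, a method used for cones by McConnell (1984), Varopoulos (1999) and MacPhee, Menshikov and Wade (2013). The estimates we need for random walks are proved below.

Section \ref{sec:knots} describes the model and characterizes the knots. Section \ref{sec:ad} contains the main theorems, and Section \ref{sec:scale} allows for an estimated scale. Sections \ref{sec:bp} and \ref{sec:jumps} deal with outliers and with discontinuous trends. Examples are given in Section \ref{sec:ex}, and the proofs are collected in the Appendix.

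\section{Knots of Isotonic M-Estimators}\label{sec:knots}

To cover both a change of loss and a change of data, consider two series
\[
x_{kj}=\mu(t_j)+u_{kj},\qquad k=1,2,
\]
where the pairs $(u_{1j},u_{2j})$ are independent copies of $(u_1,u_2)$. Series $k$ is fitted with the score $\psi_k$, in which any known scale is absorbed. The main case is $u_1=u_2$. We make the following assumptions.

\begin{description}
\item[A1] Each $\psi_k$ is non-decreasing and left continuous. It is the sum of a Lipschitz function and a step function with finitely many jumps.

\item[A2] Each $u_k$ has a continuous density $g_k$ of bounded variation. Moreover $\E\psi_k(u_k)=0$, $b_k:=\int g_k\,d\psi_k>0$, and $\E\exp(c|\psi_k(u_k)|)<\infty$ for some $c>0$.

\item[A3] The correlation $r$ of $\psi_1(u_1)$ and $\psi_2(u_2)$ lies in $(0,1)$. The events that both scores are positive and that both are negative have positive probability.
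\end{description}

Multiplying a score by a positive constant does not change the estimator, so in the proofs we take $\E\psi_k^2(u_k)=1$. By A3, $1<p<2$. When $u_1=u_2$, monotonicity makes A3 equivalent to $r\ne1$. The assumptions cover the Huber, L$_1$ and quantile scores without any moment condition on the errors. They cover the L$_2$ score when the errors have an exponential moment.

For the block of indices $l,\dots,j$ put
$M_k(l,j)=\sup\{a:\sum_{i=l}^j\psi_k(x_{ki}-a)>0\}$. By left continuity,
\begin{equation}
M_k(l,j)>a\quad\Longleftrightarrow\quad\sum_{i=l}^j\psi_k(x_{ki}-a)>0.\label{switch}
\end{equation}
The isotonic M-estimator is
\begin{equation}
\hat\mu_k(t_i)=\max_{l\le i}\min_{j\ge i}M_k(l,j).\label{minmax}
\end{equation}
If the objective function has several minimizers, (\ref{minmax}) is the smallest one (M\"osching and D\"umbgen, 2020, Theorem 4.4), and our results refer to this version. We call $t_i$ a \emph{knot} of $\hat\mu_k$ if $\hat\mu_k(t_i)<\hat\mu_k(t_{i+1})$, and a \emph{shared knot} if this holds for both $k$. Define
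\[
L_{ki}=\max_{l\le i}M_k(l,i),\qquad R_{ki}=\min_{j>i}M_k(i+1,j).
\]
The next lemma is a form of the familiar switching relation.

\begin{lemma}\label{lem:knot}
The point $t_i$ is a knot of $\hat\mu_k$ if and only if $L_{ki}<R_{ki}$.
\end{lemma}

The vectors $(L_{1i},L_{2i})$ and $(R_{1i},R_{2i})$ use disjoint sets of observations, so they are independent.

\section{Asymptotic Distribution}\label{sec:ad}

Fix $I=[t',t'']$ with $0<t'<t''<1$, and let $W_n$ be the number of shared knots in $I$.

\begin{description}
\item[A4] The trend is non-decreasing on $[0,1]$ and has a positive continuous derivative in a neighborhood of $I$.
\end{description}

We begin by localizing. Put $\Delta_n=n^{-1/3}\log n$ and $\ell=\lceil n^{2/3}\log^2n\rceil$. Define $L_{ki}^*$ and $R_{ki}^*$ like $L_{ki}$ and $R_{ki}$, but using only blocks with at most $\ell$ indices.

\begin{lemma}\label{lem:local}
Assume A1, A2 and A4. There are events $\Omega_n$ with $\P(\Omega_n^c)=O(n^{-5})$ on which, for $k=1,2$ and all $t_i\in I$,
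\[
|\hat\mu_k(t_i)-\mu(t_i)|\le\Delta_n,\qquad L_{ki}^*>\mu(t_i)-\Delta_n,\qquad R_{ki}^*\le\mu(t_i)+\Delta_n,
\]
and $t_i$ is a knot of $\hat\mu_k$ if and only if $L_{ki}^*<R_{ki}^*$.
\end{lemma}

\begin{theorem}\label{th:mean}
Assume A1--A4. There is a constant $\kappa\in(0,\infty)$, depending only on the scores and on the law of $(u_1,u_2)$, such that
\[
\P(t_i\text{ is a shared knot})=\kappa\left(\frac{\mu'(t_i)}{n}\right)^{2p/3}(1+o(1))
\]
uniformly for $t_i\in I$. Consequently
\[
\E W_n\sim\kappa\,n^{\gamma}\int_I\mu'(t)^{1-\gamma}\,dt .
\]
\end{theorem}

\begin{theorem}\label{th:poisson}
Assume A1--A4. For some $c>0$, the total variation distance between the law of $W_n$ and the Poisson law with the same mean is $O(n^{-c}\min\{1,\E W_n\})$.
\end{theorem}

Since $\gamma$ has the sign of $r-1/2$, the two theorems give the phase transition.

\begin{corollary}\label{cor:phase}
Assume A1--A4.
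\begin{enumerate}
\item[(i)] If $r>1/2$, then $W_n/\E W_n\to1$ in probability and $(W_n-\E W_n)/\sqrt{\E W_n}\Rightarrow\mathrm N(0,1)$.
\item[(ii)] If $r=1/2$, then $W_n$ converges in law to a Poisson variable with mean $\kappa\,[\mu(t'')-\mu(t')]$.
\item[(iii)] If $r<1/2$, then $\P(W_n>0)\sim\E W_n\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
On $\Omega_n$ each estimator has at least $cn^{1/3}/\log n$ knots in $I$, because it stays within $\Delta_n$ of $\mu$. Hence the proportion of its knots which are shared tends to zero in probability.
\end{remark}

\begin{remark}
For a design $t_j=H^{-1}(j/n)$, with $H'$ positive and continuous, apply the theorems to $\mu\circ H^{-1}$. The integral becomes $\int_I(\mu')^{1-\gamma}(H')^{\gamma}$, so the limit in (ii) does not depend on the design. The constant $\kappa$ is given by (\ref{kappa}) below, but we have no closed form for it.
\end{remark}

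\section{Estimated Scale}\label{sec:scale}

Write $\psi_k(x)=\chi_k(x/\sigma_k)$, and let $\widehat W_n$ be the number of shared knots in $I$ when $\sigma_k$ is replaced by a positive estimator $\hat\sigma_k$, which may depend on all the data.

\begin{description}
\item[A5] Each $\chi_k$ is either linear, or constant on $(-\infty,-K)$ and on $(K,\infty)$ for some $K$. Moreover $\hat\sigma_k-\sigma_k=o_P(n^{-1/3})$.
\end{description}

This rate is the one required by \'Alvarez and Yohai (2011) for the pointwise limit.

\begin{theorem}\label{th:scale}
Under A1--A5, $\widehat W_n-W_n=o_P(n^\gamma)$.
\end{theorem}

Therefore $\widehat W_n/\E W_n\to1$ in probability if $r>1/2$, and $\P(\widehat W_n=W_n)\to1$ if $r\le1/2$.

\section{Breakdown Point of the Knots}\label{sec:bp}

We now keep the score fixed and change the data. Let $\psi$ be bounded, and odd except at its jumps. Let $u_1=u$. Let $u_2$ equal $u$ with probability $1-\varepsilon$ and an outlier $u^*$ with probability $\varepsilon\in(0,1)$, where $u$, $u^*$ and the choice between them are independent. Assume that $\psi$ and $u$ satisfy A1 and A2, that $u$ and $u^*$ are symmetric, and that $u^*$ has a continuous density of bounded variation. Then A1--A3 hold with
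\[
r=\frac{1-\varepsilon}{\sqrt{1-\varepsilon+\varepsilon\Gamma}},\qquad\Gamma=\frac{\E\psi^2(u^*)}{\E\psi^2(u)},
\]
and $W_n$ counts the knots which survive the contamination. The sign of $r-1/2$ is that of $4\varepsilon^2-(7+\Gamma)\varepsilon+3$, so Corollary \ref{cor:phase} gives the following.

\begin{corollary}
Assume A4 and put
\[
\varepsilon_0(\Gamma)=\frac{7+\Gamma-\sqrt{(7+\Gamma)^2-48}}{8}.
\]
The number of surviving knots tends to infinity in probability if $\varepsilon<\varepsilon_0(\Gamma)$, has a non-degenerate Poisson limit if $\varepsilon=\varepsilon_0(\Gamma)$, and tends to zero in probability if $\varepsilon>\varepsilon_0(\Gamma)$.
\end{corollary}

The function $\varepsilon_0$ is decreasing, so its infimum over symmetric outlier distributions is $\varepsilon_0(\Gamma^*)$, where $\Gamma^*=\sup\psi^2/\E\psi^2(u)\ge1$. We call this the breakdown point of the knots. It is at most $1/2$, and the L$_1$ estimator attains this value. For Huber's score with clipping constant $0.98$ and standard normal errors, $\Gamma^*\approx1.908$ and the breakdown point is about $0.41$.

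However, no score preserves a positive proportion of the knots at any fixed level of contamination. For small $\varepsilon$ the exponent is
\[
\gamma=\frac13-\frac{2}{3\pi}\sqrt{(1+\Gamma)\varepsilon}+O(\varepsilon).
\]

\section{Discontinuous Trends}\label{sec:jumps}

By Corollary \ref{cor:phase}, a rule which declares a discontinuity at every shared knot is inconsistent when $r\ge1/2$. Below the threshold such a rule works, if a small tolerance is allowed. Let $\mathcal J_n$ be the set of knots $t_i$ of $\hat\mu_1$ for which $\hat\mu_2$ has a knot $t_j$ with $|i-j|\le\log n$.

\begin{description}
\item[A6] The trend is non-decreasing. There are points $0=\theta_0<\dots<\theta_{q+1}=1$, with $q\ge0$, such that $\mu$ is Lipschitz on each $(\theta_j,\theta_{j+1})$ and discontinuous at $\theta_1,\dots,\theta_q$.
\end{description}

\begin{theorem}\label{th:jumps}
Assume A1--A3, A6 and $r<1/2$, and let $\eta>0$. With probability tending to one, each of $\theta_1,\dots,\theta_q$ is within $n^{\eta-1}$ of a point of $\mathcal J_n$, and each point of $\mathcal J_n$ is within $n^{\eta-1}$ of one of $\theta_0,\dots,\theta_{q+1}$.
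\end{theorem}

Flat stretches of the trend are allowed. The rule does not use $q$, the sizes of the jumps or the Lipschitz constant.

\section{Examples}\label{sec:ex}

\begin{example}
Let $u_1=u_2$ have distribution $G$, with density positive at its quantiles of orders $\beta_1<\beta_2$. Take $\psi_k(x)=1(x>G^{-1}(\beta_k))-(1-\beta_k)$. Then $\hat\mu_k$ differs by a constant from the isotonic $\beta_k$-quantile curve, so its knots can be computed without knowing $G$. Here
\[
r^2=\frac{\beta_1(1-\beta_2)}{\beta_2(1-\beta_1)},
\]
and the exponent is distribution free. The number of shared knots tends to infinity exactly when the odds ratio of the two orders is less than $4$. The terciles are critical. The quartiles have $r=1/3$, so they can be used in Theorem \ref{th:jumps} with no scale estimator and no moment assumption.
\end{example}

\begin{example}
Let $u_1=u_2$ be standard normal and let $\hat\mu_1$ be the L$_2$ estimator. Then $r^2$ is the efficiency of $\psi_2$ in the location model, and the transition occurs at efficiency $25\%$. Table 1 gives some values of (\ref{gamma}). The Huber constant is $0.98$, as in \'Alvarez and Yohai (2011). The L$_2$ and Huber estimators have an exponent only $0.076$ below $1/3$, so their agreement decays slowly.
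\end{example}

\begin{center}
\begin{tabular}{lcc}\hline
Estimators & $r$ & $\gamma$\\\hline
L$_2$ and Huber & 0.949 & 0.257\\
L$_1$ and Huber & 0.881 & 0.209\\
L$_2$ and L$_1$ & 0.798 & 0.160\\
Lower and upper terciles & $1/2$ & 0\\
Lower and upper quartiles & $1/3$ & $-0.096$\\\hline
\end{tabular}

\medskip
Table 1. Correlations and exponents under normal errors.
\end{center}

\section{Appendix}

We write $\mu_j=\mu(t_j)$ and $\one=(1,1)$. Inequalities between vectors hold coordinatewise. The positive constants $c,C$ may change from line to line, and $n$ is taken large.

By Fubini's theorem, $\E\psi_k(u_k+s)=\int_0^s\int g_k(y-s')\,d\psi_k(y)\,ds'$. Under A1 and A2 the inner integral is bounded and continuous in $s'$. Hence $\E\psi_k(u_k+s)=b_ks+o(s)$ as $s\to0$, and for $|s|\le1$,
\begin{equation}
\begin{gathered}
|\E\psi_k(u_k+s)|\le C|s|,\qquad|\psi_k(u_k+s)-\psi_k(u_k)|\le C,\\
\E[\psi_k(u_k+s)-\psi_k(u_k)]^2\le C|s|.
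\end{gathered}\label{shift}
\end{equation}
Consider a block $l,\dots,j$ with $d$ indices. By (\ref{switch}), monotonicity and Bernstein's inequality, there is $s_0>0$ such that
\begin{equation}
\P(M_k(l,j)>\mu_j+s)+\P(M_k(l,j)\le\mu_l-s)\le2e^{-cds^2},\qquad0<s\le s_0.\label{dev}
\end{equation}
Shifting the $d$ observations by $s$ shifts $M_k$ by $s$. It changes their joint law by at most $Cds$ in total variation, because $g_k$ has bounded variation. Therefore
\begin{equation}
\P(a<M_k(l,j)\le a+s)\le Cds\qquad\text{for all }a\text{ and all }s>0.\label{anti}
\end{equation}

\subsection{Proof of Lemma \ref{lem:knot}}

Fix $a$ and put $U(j)=\sum_{l\le j}\psi_k(x_{kl}-a)$ for $0\le j\le n$. By (\ref{switch}) and (\ref{minmax}), $\hat\mu_k(t_i)>a$ if and only if the last minimizer of $U$ is smaller than $i$. Thus $\hat\mu_k(t_i)\le a<\hat\mu_k(t_{i+1})$ if and only if that minimizer equals $i$. By (\ref{switch}), this is equivalent to $L_{ki}\le a<R_{ki}$. Since $a$ is arbitrary, the lemma follows.

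\subsection{Proof of Lemma \ref{lem:local}}

Let $d=\lceil n^{2/3}\rceil$. Apply (\ref{dev}) with $s=\Delta_n/2$ to all blocks with at least $d$ indices. Outside an event of probability $O(n^{-5})$, for all $t_i\in I$,
\[
\max_{l\le i+1}M_k(l,i+d)\le\mu_i+\Delta_n,\qquad\min_{j\ge i}M_k(i-d,j)>\mu_i-\Delta_n .
\]
This gives the three displayed inequalities of the lemma.

Now let $d>\ell$. By A4, $\mu_{i+j}-\mu_i\ge4\Delta_n$ for $j>\ell/2$. Hence $M_k(i+1,i+d)\le\mu_i+\Delta_n$ implies
\[
\sum_{1\le j\le d/2}\psi_k(u_{k,i+j}-\Delta_n)+\sum_{d/2<j\le d}\psi_k(u_{k,i+j}+3\Delta_n)\le0 .
\]
The left side has mean at least $cd\Delta_n$, so this event has probability at most $e^{-cd\Delta_n^2}$. The same argument applies to the left of $i$. After removing another event of probability $O(n^{-5})$, all blocks longer than $\ell$ which start at $i+1$ have $M_k>\mu_i+\Delta_n$, and all those which end at $i$ have $M_k\le\mu_i-\Delta_n$.

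If $L_{ki}^*<R_{ki}^*$, both numbers lie in $(\mu_i-\Delta_n,\mu_i+\Delta_n]$, so they equal $L_{ki}$ and $R_{ki}$. Conversely, $L_{ki}<R_{ki}$ always implies $L_{ki}^*<R_{ki}^*$.

\subsection{Proof of Theorem \ref{th:mean}}

Let $\Sigma$ be the covariance matrix of $(\psi_1(u_1),\psi_2(u_2))$. Give the plane the Euclidean norm $|z|^2=z^{\top}\Sigma^{-1}z$. Angles, operator norms and the Laplacian $\nabla^2$ refer to this structure. The positive quadrant is then a wedge of angle $\arccos(-r)=\pi/p<\pi$. If $\phi$ is the angle between $z$ and the bisector, the function
\[
h(z)=|z|^p\cos(p\phi)
\]
is harmonic in the half plane $|\phi|<\pi/2$, positive in the open quadrant and zero on its boundary.

Let $Q$ be either the open or the closed quadrant. We say that independent random vectors $X_j$ form a \emph{$\zeta$-sequence} if
\[
|\E X_j|\le\zeta,\qquad\|\mathrm{Cov}(X_j)-\Sigma\|\le\sqrt\zeta,\qquad\E e^{c_0|X_j|}\le C_0,
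\]
where $c_0$ and $C_0$ are fixed. By (\ref{shift}), if all $|s_{kj}|\le s\le1$, the vectors $\pm(\psi_k(u_{kj}+s_{kj}))_{k=1,2}$ form a $Cs$-sequence. Under $\P_z$, with $z\in\bar Q$, put
\[
S_j=z+X_1+\dots+X_j,\qquad\tau=\min\{j\ge1:S_j\notin Q\}.
\]
We need three lemmas.

\begin{lemma}\label{lem:cone}
The following bounds hold uniformly over $N\ge1$, $\zeta\ge0$ and $\zeta$-sequences $X_1,\dots,X_N$.
\begin{enumerate}
\item[(a)] $\P_z(\tau>N)\le C(1+|z|)^p(N^{-1/2}+\zeta)^p$.
\item[(b)] $\E_0[|S_N-\E_0S_N|^4;\tau>N]\le CN^2(N^{-1/2}+\zeta)^p$. If $\zeta\sqrt N\le1$, then $\E_0[(1+|S_N|)^d;\tau>N]\le CN^{(d-p)/2}$ for $0\le d\le4$.
\item[(c)] If $\zeta\sqrt N\le1$ and $1\le J\le N$, then
\[
|\E_0[h(S_N);\tau>N]-\E_0[h(S_J);\tau>J]|\le C(J^{-p/4}+\zeta\sqrt N).
\]
\end{enumerate}
Moreover, if the $X_j$ are i.i.d., $\zeta=0$ and $\P(X_1>0)>0$, then $\E_0[h(S_N);\tau>N]$ has a limit in $(0,\infty)$.
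\end{lemma}

\noindent\textbf{Proof.} Put $\omega=(2-p)/4$, so that $p-1+\omega<p/2$. Suppose $\zeta\le1$. Let $z\in\bar Q$ with $|z|\ge\Lambda_0$, where $\Lambda_0$ is a large constant. Let $X$ be one increment and $\mathcal A=\{|X|\le|z|^\omega\}$. Every moment of $|X|$ restricted to $\mathcal A^c$ decays faster than any power of $|z|$. If $F$ is smooth in the half plane $|\phi|<\pi/2$ and homogeneous of degree $d$, Taylor's formula therefore gives
\begin{equation}
\E[F(z+X);\mathcal A]=F(z)+\tfrac12\nabla^2F(z)+O(\zeta|z|^{d-1}+|z|^{d-3}).\label{taylor}
\end{equation}
The error $\sqrt\zeta\,|z|^{d-2}$ due to the covariance has been absorbed, since it is the geometric mean of the two displayed errors.

With $y=\cos(p\phi)$, define
\[
v(z)=(|z|\cos\phi)^{p/2},\qquad w(z)=|z|^{p+1}(1-5y-5y^2).
\]
On $\bar Q\setminus\{0\}$ we have $0\le y\le1$, $v\ge c|z|^{p/2}$ and $\nabla^2v\le-c|z|^{p/2-2}$. Also
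\[
\nabla^2w=|z|^{p-1}\left[(p+1)^2-5\{2p^2+(2p+1)y+((p+1)^2-4p^2)y^2\}\right].
\]
The expression in braces is concave in $y$ and is at least $2$ at $y=0$ and $y=1$. Hence $\nabla^2w\le-|z|^{p-1}$.

\medskip
(a) For $\Lambda\ge\Lambda_0$ put $F=20h+v+w/\Lambda$. Then
\begin{equation}
F(z)\ge v(z)+|z|^{p+1}/\Lambda\qquad\text{for }z\in\bar Q,\ |z|\le2\Lambda.\label{Fpos}
\end{equation}
Let $\bar F$ equal $F$ on $\bar Q\cap\{|z|\le\Lambda\}$, equal $\Lambda^p$ on the rest of $\bar Q$, and vanish outside $\bar Q$. Note that $0\le\bar F(z)\le C(1+|z|)^p$.

Let $z\in\bar Q$ and $\Lambda_0\le|z|\le\Lambda$. We claim that $\bar F(z+X)\le F(z+X)$ on $\mathcal A$. If $z+X\in\bar Q$, this follows from (\ref{Fpos}). Otherwise the segment from $z$ to $z+X$ meets $\partial Q$ at a point where $F\ge c|z|^{p/2}$. Since $|\nabla F|\le C|z|^{p-1}$ on the segment,
\[
F(z+X)\ge c|z|^{p/2}-C|z|^{p-1+\omega}\ge0,
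\]
and the claim follows. By (\ref{taylor}),
\[
\E\bar F(z+X)-\bar F(z)\le-c|z|^{p/2-2}-\frac{|z|^{p-1}}{2\Lambda}+C\zeta|z|^{p-1}+C|z|^{p-3}.
\]
As $p/2-2>p-3$, the right side is non-positive when $\Lambda_0$ is large and $\zeta\Lambda\le c_1$, for a small constant $c_1\le1/4$.

Fix $z_0$ on the bisector with $|z_0|=\Lambda_0$. Then $|z_0+z|\ge\max(\Lambda_0,|z|)$ on $\bar Q$. Stop the process $\bar F(z_0+S_j)$ at $\tau$, or earlier if $|z_0+S_j|>\Lambda$. It is a non-negative supermartingale, so
\begin{equation}
\P_z(\tau>j,\ |S_j|>\Lambda)\le C(1+|z|)^p\Lambda^{-p}\qquad\text{if }\zeta\Lambda\le c_1.\label{reach}
\end{equation}
This bound is trivial for $\Lambda<\Lambda_0$.

Suppose that $\zeta\sqrt j\le c_1$. By the Berry--Esseen theorem in one direction, there are constants $\delta\in(0,1)$ and $j_0$ such that, for $j\ge j_0$, the vector $S_{2j}-S_j$ falls in any given ball of radius $\delta\sqrt j$ with probability at most $1/4$. Using (\ref{reach}) with $\Lambda=\delta\sqrt j$ we get
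\[
\P_z(\tau>2j)\le C(1+|z|)^pj^{-p/2}+\tfrac14\P_z(\tau>j).
\]
Since $2^{p/2}/4<1/2$, induction along the powers of $2$ proves (a) when $\zeta\sqrt N\le c_1$. For larger $N$, replace $N$ by $\lfloor c_1^2/\zeta^2\rfloor$. If this integer is zero, (a) is trivial.

\medskip
(b) Split the centered sum at the times $2^l$. The piece which starts at time $2^l$ is independent of $\{\tau>2^l\}$ and has $L^4$ norm at most $C2^{l/2}$. By Minkowski's inequality and (a), the fourth root of the first expectation in (b) is at most
\[
C+C\sum_{l\ge0:\,2^l<N}2^{l/2}(2^{-l/2}+\zeta)^{p/4}\le CN^{1/2}(N^{-1/2}+\zeta)^{p/4}.
\]
The second assertion follows from $|\E_0S_N|\le\sqrt N$, part (a) and H\"older's inequality.

\medskip
(c) For $z\in\bar Q$ write $\tilde z=z_0+z$ and
\[
\mathcal DF(z)=\E[F(\tilde z+X);z+X\in Q]-F(\tilde z).
\]
Let $\mathcal A'=\{|X|\le|\tilde z|^\omega,\ z+X\notin Q\}$. On this event $\tilde z+X$ is within $\Lambda_0+|\tilde z|^\omega$ of $\partial Q$, and so
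$|h(\tilde z+X)|\le C|\tilde z|^{p-1+\omega}\le Cv(\tilde z+X)$. By (\ref{taylor}),
\begin{align*}
|\mathcal Dh(z)|&\le C|\tilde z|^{p-3}+C\,\E[v(\tilde z+X);\mathcal A']+C\zeta|\tilde z|^{p-1},\\
-\mathcal Dv(z)&\ge c|\tilde z|^{p/2-2}+\E[v(\tilde z+X);\mathcal A']-C\zeta|\tilde z|^{p-1}.
\end{align*}
Hence $|\mathcal Dh|\le-C\,\mathcal Dv+C'\zeta|\tilde z|^{p-1}$. Put $H_j=\E_z[h(z_0+S_j);\tau>j]$ and sum this inequality along the walk. The terms in $v$ telescope, and for $0\le J\le N$ we obtain
\begin{equation}
|H_N-H_J|\le C\,\E_z[v(z_0+S_J);\tau>J]+C\zeta\sum_{j=J}^{N-1}\E_z[|z_0+S_j|^{p-1};\tau>j].\label{tele}
\end{equation}
For $z=0$ and $J\ge1$, part (b) bounds the right side by $C(J^{-p/4}+\zeta\sqrt N)$. It also gives $|H_j-\E_0[h(S_j);\tau>j]|\le Cj^{-1/2}$. This proves (c).

\medskip
For the last assertion, (c) shows that a finite limit exists. Choose a closed ball $\mathcal B$ inside the open quadrant with $\P(X_1\in\mathcal B)>0$. By (\ref{tele}) with $J=0$ and $\zeta=0$, if $j$ is large then
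\[
H_N\ge h(z_0+z)-Cv(z_0+z)\ge1\qquad\text{for all }z\in j\mathcal B\text{ and all }N.
\]
With positive probability the first $j$ increments lie in $\mathcal B$. The Markov property at time $j$ shows that the limit is positive. \hfill$\square$

\medskip
Denote this limit by $V^+$ for the increments $(\psi_k(u_{kj}))_k$ and the open quadrant. Denote it by $V^-$ for the increments $(-\psi_k(u_{kj}))_k$ and the closed quadrant. Both are positive by A3.

Let $B$ be a planar Brownian motion with covariance $\Sigma$, started at the origin. For $\alpha\in\mathbb R^2$ put
\[
Y_k^\alpha(s)=B_k(s)+b_k(s^2/2-\alpha_ks),\qquad f(z,\alpha)=\P(z+Y^\alpha(s)>0\text{ for all }s\ge0).
\]
The minimum of $Y_k^\alpha$ is almost surely continuous in $\alpha$. Its law has no atoms. Indeed, it almost surely equals the minimum over $[s,\infty)$ for some rational $s>0$, and the latter is $B_k(s)$ plus an independent variable. Thus $f$ is continuous. It is non-increasing in $\alpha$, positive for $z>0$ and zero on $\partial Q$.

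\begin{lemma}\label{lem:bm}
As $z\to0$ in the open quadrant, $f(z,\alpha)/h(z)$ converges to a positive continuous function $\Phi(\alpha)$.
\end{lemma}

\noindent\textbf{Proof.} In this proof $B$ starts at $z$ under $\P_z$, and $\tau$ is its exit time from the open quadrant. We use two known facts about the limit $z\to0$ in a convex wedge. First, $\P_z(\tau>1)/h(z)$ converges to a positive constant (Ba\~nuelos and Smits, 1997; see Garbit, 2009, Lemmas 5.3 and 5.4). Second, the law of $B$ given $\tau>1$ converges weakly in $C[0,1]$ to a law under which $B(1)$ has a density on the wedge (Shimura, 1985; Garbit, 2009, Theorem 1.1).

By the Cameron--Martin formula on $[0,1]$ and the Markov property,
\[
f(z,\alpha)=\E_z[Z_\alpha(B)f(B(1),\alpha-\one);\tau>1],
\]
where $Z_\alpha$ is the density corresponding to the drift $(b_k(s-\alpha_k))_k$. Integration by parts shows that $Z_\alpha(B)$ is jointly continuous in $\alpha$ and the path. It is bounded by $C\exp(C\sup_{s\le1}|B(s)|)$, locally uniformly in $\alpha$.

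For $|z|\le1/2$, the probability of reaching the unit circle before $\tau$ is at most $Ch(z)$, as is seen by mapping the sector onto a half disc with the complex power $z^p$. The strong Markov property then gives
\[
\P_z\Big(\sup_{s\le1}|B(s)|>1+x\ \Big|\ \tau>1\Big)\le Ce^{-cx^2}
\]
for small $z$. By uniform integrability, $f(z,\alpha)/h(z)$ converges to a positive multiple of the expectation of $Z_\alpha(B)f(B(1),\alpha-\one)$ under the limit law. This expectation is positive, and it is continuous in $\alpha$ by dominated convergence. \hfill$\square$

\medskip
Now let $i=i_n$ be any sequence with $t_i\in I$, and put
\[
m=(n/\mu'(t_i))^{2/3},\qquad\tilde R=\sqrt m\,(R_{ki}-\mu_i)_{k=1,2},\qquad\tilde L=\sqrt m\,(\mu_i-L_{ki})_{k=1,2}.
\]
By Lemma \ref{lem:knot}, $t_i$ is a shared knot if and only if $\tilde R+\tilde L>0$.

\begin{lemma}\label{lem:side}
For every $\alpha\in\mathbb R^2$,
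\begin{equation}
m^{p/2}\P(\tilde R>\alpha)\to V^+\Phi(\alpha),\qquad m^{p/2}\P(\tilde L\ge\alpha)\to V^-\Phi(\alpha).\label{side}
\end{equation}
For $4\le A\le\log^2n$,
\begin{equation}
\begin{aligned}
\P(\tilde R\ge-3A\one)&\le CA^pm^{-p/2},\\
\P(\tilde R\ge-3A\one,\ \max_k\tilde R_k>A)&\le CA^{p-4}m^{-p/2},
\end{aligned}\label{tails}
\end{equation}
and the same bounds hold for $\tilde L$.
\end{lemma}

\noindent\textbf{Proof.} By (\ref{switch}), $\tilde R>\alpha$ means that the walk started at zero with increments
\[
X_j=(\psi_k(u_{k,i+j}+s_{kj}))_k,\qquad s_{kj}=\mu_{i+j}-\mu_i-\alpha_k/\sqrt m,
\]
stays in the open quadrant for $1\le j\le n-i$. Similarly, $\tilde L\ge\alpha$ means that the walk with increments $(-\psi_k(x_{k,i+1-j}-\mu_i+\alpha_k/\sqrt m))_k$ stays in the closed quadrant for $1\le j\le i$. The argument is the same for both, and we give it for the first. Uniformly for $j/m$ in bounded sets,
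\begin{equation}
\sqrt m\,s_{kj}=j/m-\alpha_k+o(1).\label{drift}
\end{equation}
Fix $\alpha$ and a small $\delta>0$, and split the walk at $N=\lfloor\delta m\rfloor$.

\emph{The first $N$ steps.} These form a $\zeta$-sequence with $\zeta=C/\sqrt m$, where $C$ may depend on $\alpha$ but not on $\delta$. For fixed $J$, we claim that $\E_0[h(S_J);\tau>J]$ converges to its value for the walk with all $s_{kj}=0$. Realize the errors $u_{k,i+j}$, $j\le J$, as the same variables for every $n$. Almost surely $\psi_k$ is continuous at each of them, so the only difficulty is that a partial sum of the limiting walk may vanish. The level sets of $\psi_k$ are intervals and $u_k$ has a density. Conditioning on all errors but one, we see that almost surely such a sum vanishes only if $\psi_k$ is constant near every error involved. In that case the perturbed sum also vanishes for large $n$. The claim follows by dominated convergence. Letting $J\to\infty$ in Lemma \ref{lem:cone}(c), we obtain
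\begin{equation}
\limsup_{n}|\E_0[h(S_N);\tau>N]-V^+|\le C\sqrt\delta.\label{early}
\end{equation}

\emph{The remaining steps.} By (\ref{shift}), (\ref{drift}) and the functional central limit theorem, $(S_{N+\lfloor ms\rfloor}-S_N)/\sqrt m$ converges weakly to $Y^{\alpha-\delta\one}(s)$ on bounded time intervals. For a large fixed $T$, monotonicity of $\mu$ gives $s_{kj}\ge m^{-1/2}$ for all $j>Tm$. The corresponding increments dominate the i.i.d.\ variables $\psi_k(u_{k,i+j}+m^{-1/2})$, and for small $c$,
\[
\E\exp\{-cm^{-1/2}\psi_k(u_k+m^{-1/2})\}\le1 .
\]
By the maximal inequality for supermartingales, the probability that coordinate $k$ ever falls $x\sqrt m$ below its value at time $\lceil Tm\rceil$ is at most $e^{-cx}$. Since $Y_k^{\alpha-\delta\one}(s)\to\infty$, the two overall minima of the rescaled walk converge jointly in law. Their limits have no atoms. Hence the probability of surviving after time $N$ from the position $z\sqrt m$ converges to $f(z,\alpha-\delta\one)$ uniformly in $z\in\bar Q$. As $m^{p/2}\P_0(\tau>N)\le C\delta^{-p/2}$, it follows that
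\begin{equation}
m^{p/2}\P(\tilde R>\alpha)=m^{p/2}\E_0[f(S_N/\sqrt m,\alpha-\delta\one);\tau>N]+o(1).\label{late}
\end{equation}

\emph{Combining the two parts.} Let $\eta>0$. By Lemma \ref{lem:bm} and monotonicity in $\alpha$, there is $C_\eta$ such that, for $\delta<\eta$ and $z\in\bar Q$,
\[
(\Phi(\alpha)-\eta)h(z)-C_\eta|z|^2\le f(z,\alpha-\delta\one)\le(\Phi(\alpha-\eta\one)+\eta)h(z)+C_\eta|z|^2 .
\]
By Lemma \ref{lem:cone}(b), $m^{p/2-1}\E_0[|S_N|^2;\tau>N]\le C\delta^{1-p/2}$. Insert these bounds in (\ref{late}), and use (\ref{early}) and the homogeneity of $h$. Letting $n\to\infty$, then $\delta\to0$, and finally $\eta\to0$, we obtain (\ref{side}).

\emph{Tail bounds.} Take $N=\lfloor m\rfloor$. For $\alpha=(-4A,-4A)$ or $\alpha=(A,-4A)$, the first $N$ increments form a $\zeta$-sequence with $\zeta=CA/\sqrt m$. The first choice and Lemma \ref{lem:cone}(a) give the first bound in (\ref{tails}). For the second choice, $s_{1j}\le-A/(2\sqrt m)$ for $j\le N$. The first coordinate of $\E_0S_N$ is then at most $-cA\sqrt m$, so $\tau>N$ implies $|S_N-\E_0S_N|\ge cA\sqrt m$. Lemma \ref{lem:cone}(b) and Markov's inequality give $\P(\tilde R>\alpha)\le CA^{p-4}m^{-p/2}$. Exchanging the coordinates completes the proof. \hfill$\square$

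\medskip
\noindent\textbf{Proof of Theorem \ref{th:mean}.} By (\ref{side}) and inclusion--exclusion, the measures
\[
m^{p/2}\P(\tilde R\in\cdot\,)/V^+\qquad\text{and}\qquad m^{p/2}\P(\tilde L\in\cdot\,)/V^-
\]
converge vaguely on $\mathbb R^2$ to the same locally finite measure $\Pi$. Its masses on rectangles are the double differences of $\Phi$. By (\ref{tails}), $\Phi(\alpha)\to0$ when either coordinate tends to $+\infty$ with the other fixed. Thus $\Pi\{\alpha':\alpha'>\alpha\}=\Phi(\alpha)$. In particular $\Pi\ne0$, and $\Pi$ gives no mass to lines parallel to the axes.

Let $|\eta|\le1$, and let $D$ be the largest of the four coordinates of $\tilde R$ and $\tilde L$. On the event $\mathcal E=\{\tilde R+\tilde L>\eta\one\}$, all four coordinates exceed $-D-1$. Hence $\mathcal E\cap\{D\le A\}$ corresponds to a bounded subset of $\mathbb R^4$, whose boundary is $\Pi\otimes\Pi$-null. By independence, $m^p\P(\mathcal E,D\le A)$ converges to $V^+V^-$ times the $\Pi\otimes\Pi$ measure of this set.

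By independence and (\ref{tails}),
\[
m^p\P(\mathcal E,\ A<D\le2A)\le CA^{2p-4}\qquad\text{for }4\le A\le\log^2n.
\]
On $\Omega_n$ we have $D\le C\log n$. Since $p<2$, summing over dyadic ranges gives $m^p\P(\mathcal E,D>A)\le CA^{2p-4}+o(1)$. Letting $A\to\infty$ we conclude that
\begin{equation}
m^p\P(\tilde R+\tilde L>\eta\one)\to\kappa(\eta):=V^+V^-\int\Phi(\eta\one-\alpha)\,\Pi(d\alpha)\in(0,\infty).\label{kappa}
\end{equation}
The sequence $i_n$ was arbitrary, so the convergence is uniform over $t_i\in I$. The first assertion follows with $\kappa=\kappa(0)$, and the second by a Riemann sum.

\subsection{Proof of Theorem \ref{th:poisson}}

For $t_i\in I$ let $\xi_i$ be the indicator that $L_{ki}^*<R_{ki}^*$ for both $k$. Put $W_n^*=\sum_i\xi_i$ and $\lambda=\E W_n^*$. By Lemma \ref{lem:local}, $\P(W_n\ne W_n^*)=O(n^{-5})$ and $\E W_n-\lambda=O(n^{-4})$. By Theorem \ref{th:mean}, $\E\xi_i\le Cn^{-2p/3}$ and $\lambda$ has exact order $n^\gamma$, where $\gamma>-1/3$.

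The variable $\xi_i$ is independent of the family $\{\xi_j:|j-i|>2\ell\}$. By the Chen--Stein inequality (Barbour, Holst and Janson, 1992, Theorem 1.A), the total variation distance between $W_n^*$ and a Poisson variable with mean $\lambda$ is at most $\min(1,\lambda^{-1})(T_1+T_2)$, where
\[
T_1=\sum_{|i-j|\le2\ell}\E\xi_i\,\E\xi_j,\qquad T_2=\sum_{0<|i-j|\le2\ell}\E\xi_i\xi_j .
\]
It suffices to prove that $T_1+T_2=O(n^{\gamma-c})$. As $p>1$, this holds for $T_1\le Cn^\gamma\ell n^{-2p/3}$.

Let $1\le d\le2\ell$ and $\Delta=C_1n^{-1/3}\log^2n$, with $C_1$ large. The trend varies by at most $\Delta/2$ over the indices within $3\ell$ of $i$. On $\Omega_n\cap\{\xi_i\xi_{i+d}=1\}$, all the numbers $L^*$ and $R^*$ at $i$ and $i+d$ lie in $(\mu_i-\Delta,\mu_i+\Delta]$. In particular the two events
\[
\{L_{ki}^*\le\mu_i+\Delta,\ k=1,2\},\qquad\{R_{k,i+d}^*>\mu_i-\Delta,\ k=1,2\}
\]
occur. They are independent of each other and of the observations $i+1,\dots,i+d$. By (\ref{switch}) and Lemma \ref{lem:cone}(a), each has probability at most $C\Delta^p$.

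The observations in between are restricted in two ways. First, for both $k$ and all $1\le j\le d/2$,
\[
M_k(i+1,i+j)>\mu_i-\Delta\qquad\text{and}\qquad M_k(i+d-j+1,i+d)\le\mu_i+\Delta .
\]
These conditions say that two independent walks stay in the quadrant for $\lfloor d/2\rfloor$ steps. By Lemma \ref{lem:cone}(a), their joint probability is at most $C(d^{-p}+\Delta^{2p})$. Second, if $d\le\ell$, then
\[
\mu_i-\Delta<R_{1i}^*\le M_1(i+1,i+d)\le L_{1,i+d}^*\le\mu_i+\Delta .
\]
By (\ref{anti}), the middle term lies in this interval with probability at most $Cd\Delta$. We use the second restriction for $d\le n^{1/10}$ and the first for larger $d$. This gives
\[
T_2\le Cn\Delta^{2p}\left(n^{1/5}\Delta+n^{-(p-1)/10}+\ell\Delta^{2p}\right)+O(n^{-3}).
\]
Here $n\Delta^{2p}=Cn^\gamma\log^{4p}n$, and each term in parentheses is bounded by a negative power of $n$. The theorem follows.

\subsection{Proof of Theorem \ref{th:scale}}

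If $\chi_k$ is linear, $M_k$ does not depend on the scale. Otherwise, for all $y$ and all $\sigma,\sigma'>0$,
\[
\chi_k\left(\frac{y-K|\sigma'-\sigma|}{\sigma'}\right)\le\chi_k\left(\frac y\sigma\right).
\]
Indeed, the arguments are ordered if $|y|\le K\sigma$, the right side is maximal if $y>K\sigma$, and the left side is minimal if $y<-K\sigma$. By (\ref{switch}), changing the scale from $\sigma$ to $\sigma'$ moves each $M_k(l,j)$ by at most $K|\sigma'-\sigma|$. For smooth scores this is Lemma 2 of \'Alvarez and Yohai (2011). The same bound holds for $L_{ki}$ and $R_{ki}$.

Let $W_n(\eta)$ count the $t_i\in I$ at which $\tilde R+\tilde L>\eta\one$. For fixed $\eta\in(0,1]$, A5 implies that, with probability tending to one, both $W_n$ and $\widehat W_n$ lie between $W_n(\eta)$ and $W_n(-\eta)$. By (\ref{kappa}),
\[
n^{-\gamma}\,\E[W_n(-\eta)-W_n(\eta)]\to[\kappa(-\eta)-\kappa(\eta)]\int_I\mu'(t)^{1-\gamma}\,dt .
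\]
The limit tends to zero with $\eta$ by dominated convergence, because $\Phi$ is continuous and $\kappa(-1)<\infty$. Markov's inequality completes the proof.

\subsection{Proof of Theorem \ref{th:jumps}}

Let $\theta$ be a discontinuity, and put $i=\lfloor n\theta\rfloor$ and $d=\lfloor\frac12\log n\rfloor$. By (\ref{minmax}),
\[
\hat\mu_k(t_{i-d})\le\max_{l\le i-d}M_k(l,i-1),\qquad\hat\mu_k(t_{i+d})\ge\min_{j\ge i+d}M_k(i+1,j).
\]
Fix $s\in(0,s_0]$ smaller than half the jump, and sum (\ref{dev}) over the block lengths, which are at least $d$. With probability tending to one,
\[
\hat\mu_k(t_{i-d})\le\mu(\theta-)+s<\mu(\theta+)-s\le\hat\mu_k(t_{i+d}),\qquad k=1,2.
\]
Both estimators then have a knot with index in $[i-d,i+d)$. This proves the first assertion.

Now consider an index $i$ whose distance $D_i$ to $\{n\theta_0,\dots,n\theta_{q+1}\}$ exceeds $n^\eta$. Put
\[
N_i=\lfloor\min(D_i/3,n^{2/3})\rfloor,\qquad s_i=N_i^{-1/2}\log n .
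\]
Over the indices within $2N_i$ of $i$, the trend varies by at most $CN_i/n\le CN_i^{-1/2}$. Apply (\ref{dev}) to blocks of length $N_i$. With probability tending to one, simultaneously for all such $i$, both $k$ and all $|i'-i|\le\log n$,
\[
L_{ki'}>\mu_i-s_i\qquad\text{and}\qquad R_{ki'}\le\mu_i+s_i .
\]
By A2 and (\ref{shift}), we may also suppose that $|\psi_k(u_{kj}+s)|\le C\log n$ for all $j$, $k$ and $|s|\le1$.

On this event, suppose that $t_i\in\mathcal J_n$. Let $i_1=i$ and $i_2$ be the indices of the two nearby knots. By Lemma \ref{lem:knot}, $R_{ki_k}>\mu_i-s_i$. Thus all partial sums of $\psi_k(x_{kj}-\mu_i+s_i)$ which start at $j=i_k+1$ are positive. The terms with $j\le i+\log n$ contribute at most $C\log^2n$. Consequently the planar walk formed by the terms with $j>i+\log n$, started at $C(\log^2n)\one$, stays in the quadrant for $N_i$ steps. By Lemma \ref{lem:cone}(a), this has probability at most $C(\log n)^{3p}N_i^{-p/2}$.

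The inequalities $L_{ki_k}\le\mu_i+s_i$ force an independent event of the same kind to the left of $i-\log n$. Hence the probability that some such $t_i$ belongs to $\mathcal J_n$ is at most
\[
o(1)+C(\log n)^{6p}\sum_iN_i^{-p}\le o(1)+C(\log n)^{6p}\left(n^{-\eta(p-1)}+n^{\gamma}\right).
\]
This tends to zero because $p>1$ and $\gamma<0$.

\bigskip
\noindent{\Large\textbf{References}}
\medskip

\noindent \'Alvarez, E.E. and Yohai, V.J. (2011). M-estimators for isotonic regression. arXiv:1105.5065.

\noindent Ba\~nuelos, R. and Smits, R.G. (1997). Brownian motion in cones. \emph{Probab. Theory Related Fields}, \textbf{108}, 299--319.

\noindent Barbour, A.D., Holst, L. and Janson, S. (1992). \emph{Poisson Approximation}. Oxford University Press.

\noindent Denisov, D. and Wachtel, V. (2015). Random walks in cones. \emph{Ann. Probab.}, \textbf{43}, 992--1044.

\noindent Garbit, R. (2009). Brownian motion conditioned to stay in a cone. \emph{J. Math. Kyoto Univ.}, \textbf{49}, 573--592. Numbering as in arXiv:0811.4079.

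\noindent Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electron. J. Probab.}, \textbf{16}. arXiv:1011.0028.

\noindent MacPhee, I.M., Menshikov, M.V. and Wade, A.R. (2013). Moments of exit times from wedges for non-homogeneous random walks with asymptotically zero drifts. \emph{J. Theoret. Probab.}, \textbf{26}, 1--30.

\noindent McConnell, T.R. (1984). Exit times of $N$-dimensional random walks. \emph{Z. Wahrsch. Verw. Gebiete}, \textbf{67}, 213--233.

\noindent Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, \textbf{28}, 1083--1104.

\noindent M\"osching, A. and D\"umbgen, L. (2020). Monotone least squares and isotonic quantiles. \emph{Electron. J. Statist.}, \textbf{14}, 24--49.

\noindent Shimura, M. (1985). Excursions in a cone for two-dimensional Brownian motion. \emph{J. Math. Kyoto Univ.}, \textbf{25}, 433--443.

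\noindent Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Math. Scand.}, \textbf{2}, 195--223.

\noindent Varopoulos, N.Th. (1999). Potential theory in conical domains. \emph{Math. Proc. Cambridge Philos. Soc.}, \textbf{125}, 335--384.

\end{document}
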